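# EXACT PERTURBATION BOUNDS FOR UNIFORMLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a Markov chain converges in total variation at the uniform rate $C\rho^n$, and that its kernel is perturbed by at most $2\varepsilon$ in norm, where $\rho,\varepsilon\in(0,1)$. We bound the resulting change in the finite-time and invariant distributions, improving the bounds of Mitrophanov (2005) under the same hypotheses. Our bound for invariant distributions is nontrivial whenever $\varepsilon<1-\rho$, however large $C$ is. For $C\ge4$ it is attained by finite chains, so it equals the worst-case error. Our finite-time bound is attained at all times if $C\ge4$ and either $\varepsilon\le(1-\rho)/2$ or $\varepsilon\ge1-\rho$. We also find the exact worst case under arbitrary upper bounds on the ergodicity coefficients of the iterated kernel.

*Keywords:* Markov chain; uniform ergodicity; perturbation bound; ergodicity coefficient; extremal chain

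2020 Mathematics Subject Classification: Primary 60J05; Secondary 60J10

## 1. Introduction

Perturbation bounds for Markov chains differ in how much they assume about the unperturbed chain. When a finite transition matrix is known completely, condition numbers can be computed from it, and the smallest ones have been identified; see [3], [7]. When only convergence information is available, the bounds are stated through ergodicity coefficients [2], [6] or a geometric rate [11]. The second situation is typical of approximate Markov chain Monte Carlo algorithms [13].

The standard result in that situation is due to Mitrophanov [11]. If $\|e_xP^n-\pi\|\le C\rho^n$ for all $x$ and $n$, and $\tilde\pi$ is invariant for a perturbed kernel $\tilde P$, then

$$\|\tilde\pi-\pi\|\le\kappa\|\tilde P-P\|,\qquad \kappa:=\sum_{k=0}^\infty\min\{1,C\rho^k\}.\tag{1.1}$$

There is a similar bound at finite times. Later work has treated other metrics [12], other convergence estimates [10], and chains with additional structure [8]. Sharp bounds are known under a one-step Doeblin condition [5]. To our knowledge, the largest error compatible with given values of $C$, $\rho$ and $\|\tilde P-P\|$ has not been determined.

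We show that, if $\|\tilde P-P\|\le2\varepsilon$ with $0<\varepsilon<1$, then

$$\|\tilde\pi-\pi\|\le\Delta:=\inf_{j\ge0}\Big\{2\big(1-(1-\varepsilon)^j\big)+C\rho^j\min\Big(1,\frac{2\varepsilon}{1-\rho}\Big)\Big\},\tag{1.2}$$

and that, for every $C\ge4$ and all $\rho,\varepsilon\in(0,1)$, some pair of finite chains gives equality. The bound (1.1) is trivial once $\varepsilon\ge1/\kappa$, and $\kappa\ge(1+\ln C)/\ln(1/\rho)$. The bound (1.2) is nontrivial for all $\varepsilon<1-\rho$, so the logarithm of $C$ disappears from the admissible size of the perturbation. Exactness of (1.2) also shows that, for $C\ge4$, no bound linear in $\|\tilde P-P\|$ can have a constant smaller than $\kappa$.

The upper bounds have short proofs, which draw on the overlap arguments of [1] and [5]. Most of the work lies in constructing extremal chains that satisfy the convergence hypothesis from every initial state. Two cases are not fully settled. We do not determine the worst case for all $C<4$. For $(1-\rho)/2<\varepsilon<1-\rho$, we determine the worst case at time $n$ only to within $2C\rho^n$.

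Section 2 fixes the notation. Section 3 proves the perturbation bounds on a general state space, and Section 4 constructs the extremal chains. Section 5 gives numerical values, and the appendix relates our results to earlier ones.

## 2. Preliminaries

Let $\mathbb Z_+=\{0,1,\dots\}$, and let $(\mathcal S,\mathfrak B)$ be a measurable space. The norm of a finite signed measure $q$ is $\|q\|=|q|(\mathcal S)$. Thus two probability measures are at distance at most 2, and $\|q\|\ge2q(\mathcal G)$ for every $\mathcal G\in\mathfrak B$ if $q(\mathcal S)=0$. Kernels act on measures from the right, $\|A\|=\sup_{\|q\|=1}\|qA\|$, and $e_x$ is the unit mass at $x$.

The ergodicity coefficient [4] of a transition kernel $A$ is

$$\tau(A)=\tfrac12\sup_{\mu,\nu}\|\mu A-\nu A\|,$$

where $\mu$ and $\nu$ range over probability measures. It satisfies

$$\tau(A)\le1,\qquad\tau(A_1A_2)\le\tau(A_1)\tau(A_2).\tag{2.1}$$

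The unperturbed chain has kernel $P$ and invariant probability measure $\pi$. Our convergence hypothesis is that of [11]: for some $C\ge1$ and $\rho\in(0,1)$,

$$\|e_xP^n-\pi\|\le C\rho^n,\qquad x\in\mathcal S,\ n\in\mathbb Z_+.\tag{2.2}$$

By integration, (2.2) holds with any probability measure in place of $e_x$. Hence $\tau(P^n)\le C\rho^n$.

The perturbed chain has kernel $\tilde P$, and $E=\tilde P-P$. Throughout, we assume that

$$\|E\|\le2\varepsilon,\qquad0<\varepsilon<1,\tag{2.3}$$

and we put $r=1-\varepsilon$ and $\eta=\varepsilon/(1-\rho)$. The $n$-step distributions are $p_n=p_0P^n$ and $\tilde p_n=\tilde p_0\tilde P^n$, and $z_n=\tilde p_n-p_n$. We write $\tilde\pi$ for any invariant probability measure of $\tilde P$, when one exists.

For $\eta<1$ we shall also use

$$\sigma=\frac\rho r<1,\qquad h=\max\Big\{\eta,\frac12\Big\},\qquad B=\frac C{2h},\qquad m=\min\{k\in\mathbb Z_+:B\sigma^k\le1\}.\tag{2.4}$$

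Note that $B\le C$, with equality if $\eta\le\frac12$, and that $2\eta B=C\min\{1,2\eta\}$.

## 3. Perturbation bounds for general state space

We begin with the finite-time bounds. Theorem 3.1 of [11] is essentially (3.1) below with $r$ replaced by 1.

**Theorem 3.1.** *If (2.2) and (2.3) hold then, for every $n\in\mathbb Z_+$,*

$$\|z_n\|\le\min\{r^n,C\rho^n\}\|z_0\|+2\varepsilon\sum_{k=0}^{n-1}\min\{r^k,C\rho^k\}\tag{3.1}$$

*and*

$$\|z_n\|\le2(1-r^j)+C\rho^j+C\rho^n,\qquad0\le j\le n.\tag{3.2}$$

*Proof.* With suprema taken over probability measures, define

$$D_n=\sup_\mu\|\mu\tilde P^n-\mu P^n\|,\qquad H_n=\sup_{\mu,\nu}\|\mu\tilde P^n-\nu P^n\|.$$

Then $D_n\le H_n$ and $H_{n+1}\le H_n$. The triangle inequality gives $H_n\le D_n+2\tau(P^n)$.

Let $\mu$ and $\nu$ be probability measures with $\|\mu-\nu\|=2\delta'$. Separating their common part, we can write $\mu=(1-\delta')\zeta+\delta'\mu'$ and $\nu=(1-\delta')\zeta+\delta'\nu'$ with probability measures $\zeta,\mu',\nu'$. Since $D_n\le H_n$, it follows that

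$$\|\mu\tilde P^n-\nu P^n\|\le(1-\delta)D_n+\delta H_n\qquad\text{whenever }\|\mu-\nu\|\le2\delta\le2.\tag{3.3}$$

Applying (3.3) to the pair $\mu\tilde P$, $\mu P$ with $\delta=\varepsilon$ yields

$$D_{n+1}\le rD_n+\varepsilon H_n.\tag{3.4}$$

Now let $t_0=1$, and let $t_k\ge\tau(P^k)$ be arbitrary numbers for $k\ge1$. Put

$$a_k=\min_{0\le j\le k}r^{k-j}t_j,\qquad S_n=2\varepsilon\sum_{k=0}^{n-1}a_k,\tag{3.5}$$

so that $a_{k+1}=\min\{ra_k,t_{k+1}\}$. We claim that

$$D_n\le S_n,\qquad H_n\le S_n+2a_n.\tag{3.6}$$

This is clear for $n=0$. If it holds for $n$, then (3.4) gives $D_{n+1}\le S_n+2\varepsilon a_n=S_{n+1}$. Moreover,

$$H_{n+1}\le H_n\le S_{n+1}+2ra_n,\qquad H_{n+1}\le D_{n+1}+2t_{n+1}\le S_{n+1}+2t_{n+1}.$$

The smaller of these two bounds is $S_{n+1}+2a_{n+1}$, which proves (3.6). From (3.3) with $\delta=\|z_0\|/2$ and (3.6), we get

$$\|z_n\|\le a_n\|z_0\|+2\varepsilon\sum_{k=0}^{n-1}a_k.\tag{3.7}$$

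The choice $t_k=C\rho^k$, $k\ge1$, gives $a_k=\min\{r^k,C\rho^k\}$, and (3.1) follows.

Since $a_k\le r^k$, (3.6) implies that $D_j\le2(1-r^j)$. The bound (3.2) now follows from (2.2) and the identity

$$z_n=\tilde p_{n-j}(\tilde P^j-P^j)+(\tilde p_{n-j}P^j-\pi)+(\pi-p_n).\qquad\square$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $\|\tilde\pi-\pi\|\le\Delta$, where $\Delta$ is defined in (1.2). If $\eta<1$ then*

$$\Delta=2(1-r^m)+2\eta B\rho^m=2\varepsilon\sum_{k=0}^\infty\min\{r^k,B\rho^k\}\tag{3.8}$$

*and, with $\gamma=\log_\sigma r$,*

$$\Delta\le2-2r(1-\eta)C^{-\gamma}<2.\tag{3.9}$$

*Proof.* Take $p_0=\pi$ and $\tilde p_0=\tilde\pi$, fix $j$, and let $n\to\infty$. In (3.1), bound the $k$th term by $r^k$ for $k<j$ and by $C\rho^k$ for $k\ge j$. This gives

$$\|\tilde\pi-\pi\|\le2(1-r^j)+2\eta C\rho^j.$$

The bound (3.2) gives the same inequality with $2\eta$ replaced by 1. Together these prove (1.2).

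Let $\eta<1$. The expression minimized in (1.2) is $f(j)=2(1-r^j)+2\eta B\rho^j$, and

$$f(j+1)-f(j)=2\varepsilon r^j(1-B\sigma^j).$$

This increment is negative for $j<m$ and nonnegative for $j\ge m$, so $\Delta=f(m)$. Summing two geometric series gives the last expression in (3.8). Finally,

$$f(m)=2-2r^m(1-\eta B\sigma^m)\le2-2r^m(1-\eta),$$

and $m\le1+\log_\sigma C^{-1}$ because $B\le C$. This proves (3.9). $\square$

The derivation of (3.7) did not use the geometric form of the convergence estimate. We record the general statement.

**Theorem 3.2.** *Suppose that (2.3) holds, that $t_0=1$, and that $\tau(P^k)\le t_k$ for all $k\ge1$. Define $a_k$ by (3.5). Then (3.7) holds for all $n$, and any invariant probability measures $\pi$ of $P$ and $\tilde\pi$ of $\tilde P$ satisfy*

$$\|\tilde\pi-\pi\|\le2\varepsilon\sum_{k=0}^\infty a_k.\tag{3.10}$$

*Proof.* The inequality (3.7) was proved above. Take $p_0=\pi$ and $\tilde p_0=\tilde\pi$, and use $a_n\le r^n\to0$. $\square$

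## 4. Extremal chains

The main result of this section shows that the bounds under (2.2) are attained on finite state spaces.

**Theorem 4.1.** *Let $C\ge4$ and $\rho,\varepsilon\in(0,1)$. There are transition matrices $P$ and $\tilde P$ on a finite set, each with a unique invariant distribution, such that (2.2) holds, $\|E\|=2\varepsilon$, and*

$$\|\tilde\pi-\pi\|=\Delta.$$

*For every prescribed value of $\|z_0\|\in[0,2]$, the initial distributions can be chosen so that the following statements hold.*

(a) *If $\eta\le\frac12$ or $\eta\ge1$, then (3.1) is an equality for all $n$.*

(b) *If $\frac12<\eta<1$, then (3.1) is an equality for $n<m$. For $n\ge m$ we have $\|z_n\|\ge\Delta-C\rho^n$, while (3.2) with $j=m$ gives the upper bound $\Delta+C\rho^n$.*

The proof needs two lemmas. The first concerns chains that restart from a fixed state with probability $\varepsilon$ at each step. Restarts have been used to produce large perturbation errors before; see [14].

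**Lemma 4.1.** *Let $K$ be a transition matrix on a countable set, and let $x\ne y$ be states. Suppose that, for some set $\mathcal G$,*

$$b_k=K^k(x,\mathcal G)-K^k(y,\mathcal G),\qquad k\in\mathbb Z_+.$$

*Define*

$$P(v,\cdot)=rK(v,\cdot)+\varepsilon e_y,\qquad\tilde P(v,\cdot)=rK(v,\cdot)+\varepsilon e_x.\tag{4.1}$$

*Then $\|E\|=2\varepsilon$, and $qP^k=r^kqK^k$ whenever $q(\mathcal S)=0$. Both chains have unique invariant distributions, and $\pi=\varepsilon\sum_{j\ge0}r^je_yK^j$. If $p_0=e_y$ and $\tilde p_0=(1-\delta)e_y+\delta e_x$, where $0\le\delta\le1$, then $\|z_0\|=2\delta$ and*

$$\|z_n\|\ge r^nb_n\|z_0\|+2\varepsilon\sum_{k=0}^{n-1}r^kb_k,\qquad\|\tilde\pi-\pi\|\ge2\varepsilon\sum_{k=0}^\infty r^kb_k.\tag{4.2}$$

*Proof.* The value of $\|E\|$ and the formula for $qP^k$ are immediate from (4.1). The same formula holds for $\tilde P$, and it implies uniqueness of the invariant distributions. Substitution verifies the expression for $\pi$, and the same expression with $x$ in place of $y$ gives $\tilde\pi$. Since $z_{n+1}=rz_nK+\varepsilon(e_x-e_y)$,

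$$z_n=\delta r^n(e_x-e_y)K^n+\varepsilon\sum_{k=0}^{n-1}r^k(e_x-e_y)K^k.$$

Evaluating $z_n$ and $\tilde\pi-\pi$ on $\mathcal G$ proves (4.2). $\square$

Assume now that $\eta<1$. In view of (3.8), we want a matrix $K$ with $b_k=\min\{1,B\sigma^k\}$. Thus the chains started at $x$ and $y$ must remain mutually singular until time $m-1$. But (2.2) requires both to overlap with $\pi$ as soon as $C\rho^k<2$, which may happen much earlier. We meet both requirements by letting the state display a block of future values of a binary sequence.

Put $\beta=(1-h)/(1-\eta)\in(0,1]$, and let $T$ be the transition matrix on $\{0,1\}$ with

$$T(0,1)=(1-\sigma)\beta,\qquad T(1,0)=(1-\sigma)(1-\beta).$$

Then $T^k(i,1)=\beta+(i-\beta)\sigma^k$. Set $\lambda=1-h(1-\rho)$. Using $r(1-\sigma)=(1-\rho)(1-\eta)$ and $h=\max\{\eta,\frac12\}$, we find that

$$rT(1,1)=\lambda,\qquad\varepsilon+rT(0,0)=1-(1-h)(1-\rho)\ge\lambda,\qquad r\ge\lambda\ge\rho^h.\tag{4.3}$$

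The last inequality is the weighted arithmetic–geometric mean inequality for $\lambda=(1-h)+h\rho$.

For $i\in\{0,1\}$ and $s\in\mathbb Z$, define a law $Q_{i,s}$ for a binary sequence $(\xi_0,\xi_1,\dots)$ as follows. If $s\ge0$, then $\xi_0=\dots=\xi_s=i$, and after time $s$ the sequence evolves according to $T$. If $s<0$, the sequence is a $T$-chain with initial distribution $e_iT^{-s}$. In both cases, deleting the first term turns $Q_{i,s}$ into $Q_{i,s-1}$. Let

$$M_s=\varepsilon\sum_{j=0}^\infty r^jQ_{0,s-j}=\varepsilon Q_{0,s}+rM_{s-1}.\tag{4.4}$$

**Lemma 4.2.** *If $\eta<1$ then, for $i\in\{0,1\}$ and all integers $u\le s$,*

$$\|Q_{i,u}-M_s\|\le2h\sigma^{-s}.$$

*Proof.* First let $s\le0$. Both measures are laws of $T$-chains, so their distance equals the distance between their initial distributions. Since $r\sigma=\rho$,

$$Q_{i,u}(\xi_0=1)=\beta+(i-\beta)\sigma^{-u},\qquad M_s(\xi_0=1)=\beta-\beta\eta\sigma^{-s}.$$

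We have $0<\sigma^{-u}\le\sigma^{-s}$ and $\beta(1-\eta)=1-h$. Hence the first probability minus the second lies between $-(1-h)\sigma^{-s}$ and $h\sigma^{-s}$. As $h\ge\frac12$, the assertion follows.

For $s\ge0$, we prove by induction the inequality of measures

$$M_s\ge(1-h)\lambda^sQ_{i,u},\qquad i\in\{0,1\},\ u\le s.\tag{4.5}$$

The calculation above shows that $M_0=hQ_{0,0}+(1-h)Q_{1,0}$. Every $Q_{i,u}$ with $u\le0$ is a mixture of $Q_{0,0}$ and $Q_{1,0}$, so (4.5) holds for $s=0$.

Let $s\ge1$, assume (4.5) for $s-1$, and put $w=(1-h)\lambda^{s-1}\le1$. If $u<s$, then (4.3) and (4.4) give $M_s\ge rwQ_{i,u}\ge\lambda wQ_{i,u}$. For $u=s$, restriction to the event $\{\xi_s=i\}$ shows that $Q_{i,s-1}\ge T(i,i)Q_{i,s}$. Therefore

$$M_s\ge rwT(1,1)Q_{1,s}=\lambda wQ_{1,s},\qquad M_s\ge\big(\varepsilon+rwT(0,0)\big)Q_{0,s}\ge\lambda wQ_{0,s}.$$

This completes the induction.

By (4.5), $\|Q_{i,u}-M_s\|\le2\big(1-(1-h)\lambda^s\big)$. The arithmetic–geometric mean inequality, (4.3), and the relation $\sigma^{-1}\ge\lambda/\rho$ give

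$$(1-h)\lambda^s+h\sigma^{-s}\ge(\lambda^{1-h}\sigma^{-h})^s\ge(\lambda\rho^{-h})^s\ge1.$$

Thus $1-(1-h)\lambda^s\le h\sigma^{-s}$, as required. $\square$

*Proof of Theorem 4.1.* If $\eta\ge1$, then $r\le\rho$. Apply Lemma 4.1 with $K$ the identity on $\{x,y\}$ and $\mathcal G=\{x\}$, so that $b_k=1$. Here $\|e_vP^k-\pi\|\le2r^k\le C\rho^k$. By (4.2), equality holds in (3.1), and $\|\tilde\pi-\pi\|=2=\Delta$.

From now on let $\eta<1$. Then $B>1$, so $m\ge1$ and $\sigma^{-(m-1)}<B\le\sigma^{-m}$. Choose $\omega\in(0,1]$ so that a random variable $N$, equal to $m$ with probability $\omega$ and to $m-1$ otherwise, satisfies

$$\mathbb E\,\sigma^{-N}=B.\tag{4.6}$$

Put $W=\lfloor m/2\rfloor$, so that $W\le m-1\le N$. With $I$ the identity matrix, set

$$T_\ell=I\quad(\ell\le m-2),\qquad T_{m-1}=\omega I+(1-\omega)T,\qquad T_m=T.$$

The state space is $\mathcal S=\{W,\dots,m\}\times\{0,1\}^{W+1}$, and a state consists of a counter and a binary word. The matrix $K$ makes the transition

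$$(\ell;\xi_0,\dots,\xi_W)\longmapsto(\min\{\ell+1,m\};\xi_1,\dots,\xi_{W+1}),$$

where the new letter $\xi_{W+1}$ has distribution $T_\ell(\xi_W,\cdot)$. Let $x=(W;1,\dots,1)$ and $y=(W;0,\dots,0)$, and let $\mathcal G$ be the set of states whose word begins with 1. Define $P$ and $\tilde P$ by (4.1).

A run of $K$ generates a sequence $(\xi_j)_{j\ge0}$, and the word at time $k$ is $(\xi_k,\dots,\xi_{k+W})$. If the initial state has counter $\ell$ and last letter $i$, the definition of the matrices $T_\ell$ shows that

$$(\xi_{W+j})_{j\ge0}\ \text{ has law }\ \mathbb E\,Q_{i,(N-\ell)^+}.\tag{4.7}$$

In particular, the whole sequence has law $\mathbb E\,Q_{1,N}$ for the initial state $x$, and $\mathbb E\,Q_{0,N}$ for the initial state $y$. Using (4.6), we obtain

$$b_k=\mathbb E\min\{1,\sigma^{k-N}\}=\min\{1,B\sigma^k\}.\tag{4.8}$$

Next we verify (2.2). By Lemma 4.1, $e_vP^k-\pi=r^k(e_v-\pi)K^k$, so it suffices to prove that

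$$\|e_vK^k-\pi K^k\|\le C\sigma^k,\qquad v\in\mathcal S,\ k\in\mathbb Z_+.\tag{4.9}$$

If $k<m-W$, then $k\le(m-1)/2$. Since $\sigma^{m-1}>1/B$, we have

$$C\sigma^k>CB^{-1/2}=\sqrt{2hC}\ge2,$$

and (4.9) is trivial. The last inequality is where we use $C\ge4$.

If $k\ge m-W$, then $k\ge W$, and at time $k$ the counter equals $m$ for every initial state. It remains to compare the words. Let $v$ have counter $\ell$ and last letter $i$. By (4.7), the word under $e_vK^k$ is distributed as the first $W+1$ terms of a sequence with law $\mathbb E\,Q_{i,U}$, where

$$U=(N-\ell)^++W-k\le N-k.$$

The inequality holds because $\ell\ge W$ and $N\ge W$. Since $\pi K^k=\varepsilon\sum_jr^je_yK^{k+j}$, the word under $\pi K^k$ is distributed as the first $W+1$ terms of a sequence with law $\mathbb E\,M_{N-k}$. Passing to these terms cannot increase the distance. Hence Lemma 4.2 and (4.6) give

$$\|e_vK^k-\pi K^k\|\le\mathbb E\|Q_{i,U}-M_{N-k}\|\le2h\,\mathbb E\,\sigma^{k-N}=C\sigma^k.$$

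This proves (4.9).

By (4.8), $r^kb_k=\min\{r^k,B\rho^k\}$. Comparing (4.2) with Corollary 3.1, we obtain $\|\tilde\pi-\pi\|=\Delta$. If $\eta\le\frac12$, then $B=C$, and the lower bound for $\|z_n\|$ in (4.2) coincides with (3.1). This completes (a).

If $\frac12<\eta<1$, the two bounds still coincide for $n<m$, because $r^k<B\rho^k\le C\rho^k$ for $k<m$. For $n\ge m$, (4.2) and (3.8) give $\|z_n\|\ge\Delta-2\eta B\rho^n$. Since $2\eta B=C$ in this case, (b) follows. $\square$

**Corollary 4.1.** *Fix $C\ge4$ and $\rho\in(0,1)$. The smallest constant for which (1.1) holds for all $P$ satisfying (2.2), and all $\tilde P$, is $\kappa$. Conditions (2.2) and (2.3) exclude mutual singularity of $\pi$ and $\tilde\pi$ if and only if $\varepsilon<1-\rho$.*

*Proof.* By (3.8) and dominated convergence, $\Delta/(2\varepsilon)\to\kappa$ as $\varepsilon\to0$. Also, $\Delta<2$ for $\eta<1$ by (3.9), while $\Delta=2$ for $\eta\ge1$. Now apply Theorem 4.1. $\square$

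**Remark 4.1.** The extremal chains have transient states, but this is not essential. For $C>4$, the value $\Delta$ is also the supremum over matrices with strictly positive entries.

To see this, take the pair in Theorem 4.1 for some $C'\in[4,C)$. Replace each row of both matrices by its mixture with the uniform distribution $\nu$, giving $\nu$ weight $\theta$. The new unperturbed matrix $P_\theta$ has invariant distribution $\pi_\theta=\theta\sum_j(1-\theta)^j\nu P^j$, and

$$\|e_vP_\theta^k-\pi_\theta\|\le\|(e_v-\pi_\theta)P^k\|\le C'\rho^k\Big(1+\frac\theta{1-\rho}\Big).$$

Thus (2.2) and (2.3) hold for small $\theta$. Let $\theta\to0$ and then $C'\to C$.

When the hypothesis is placed on the ergodicity coefficients, a simpler construction works for all values of the parameters.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$, and let $(t_k)$ be a nonnegative sequence with $t_0=1$ and $t_{k+l}\le t_kt_l$. There are uniformly ergodic chains on a countable set such that $\tau(P^k)\le t_k$ for all $k$, $\|E\|=2\varepsilon$, and (3.10) is an equality. For every prescribed $\|z_0\|\in[0,2]$, suitable initial distributions give equality in (3.7) for all $n$.*

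*Proof.* Put $b_k=a_k/r^k=\min_{j\le k}t_j/r^j$. This sequence is nonincreasing, $b_0=1$, and $b_{k+l}\le b_kb_l$. Take as states the integers $l\ge0$ with $b_l>0$, together with one further state $y$. Let $K$ move $l$ to $l+1$ with probability $b_{l+1}/b_l$ and to $y$ otherwise, and let $y$ be absorbing. Then

$$K^k(l,\{y\})=1-b_{l+k}/b_l\ge1-b_k,$$

so $\tau(K^k)\le b_k$.

Apply Lemma 4.1 with $x=0$ and $\mathcal G=\mathcal S\setminus\{y\}$. We obtain $\tau(P^k)=r^k\tau(K^k)\le a_k\le t_k$. Both chains are uniformly ergodic because their ergodicity coefficients are at most $r$. The lower bounds (4.2) coincide with (3.7) and (3.10). $\square$

Submultiplicativity is no restriction here. By (2.1), an arbitrary $t_k$ may be replaced by the least product $t_{k_1}\cdots t_{k_p}$ with $k_1+\dots+k_p=k$, without changing the class of admissible kernels.

**Remark 4.2.** Some lower limit on $C$ is necessary in Theorem 4.1. If $1<C<\frac43$, then (2.2) with $n=0$ allows at most two states. In that case $\tau(P)\le\rho$, so $\|\tilde\pi-\pi\|\le2\varepsilon/(1-\rho)$, which is less than $\Delta$ for small $\varepsilon$.

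We do not know whether the condition $C\ge4$ can be relaxed to $C\ge2$. For $C\ge2$, the chain of Theorem 4.2 with $t_k=C\rho^k/2$, $k\ge1$, has $\pi=e_y$ and satisfies (2.2). The worst-case error is therefore at least $2\varepsilon\sum_k\min\{r^k,C\rho^k/2\}$.

## 5. Numerical results

Table 1 compares (1.1) with (1.2) for $\rho=0.99$ and $\|E\|=2\varepsilon$. Here $\kappa\approx329.1$ for $C=10$, and $\kappa\approx1016.4$ for $C=10^4$. An entry of 2 or more carries no information. By Theorem 4.1, each value of $\Delta$ is attained.

TABLE 1: Bounds on $\|\tilde\pi-\pi\|$ for $\rho=0.99$.

| $\varepsilon$ | $2\varepsilon\kappa$, $C=10$ | $\Delta$, $C=10$ | $2\varepsilon\kappa$, $C=10^4$ | $\Delta$, $C=10^4$ |
|---|---|---|---|---|
| 0.0001 | 0.066 | 0.065 | 0.203 | 0.195 |
| 0.001 | 0.658 | 0.605 | 2.033 | 1.350 |
| 0.002 | 1.316 | 1.098 | 4.066 | 1.838 |
| 0.004 | 2.633 | 1.739 | 8.131 | 1.997 |

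The two bounds agree to first order in $\varepsilon$, as Corollary 4.1 requires, and they separate as $\varepsilon$ or $C$ grows. If $\rho\to1$ with $C\ge2$ and $\eta<1$ fixed, then (3.8) and the definition of $\kappa$ give

$$2\varepsilon\kappa\to2\eta(1+\ln C),\qquad\Delta\to2-2(1-\eta)B^{-\eta/(1-\eta)}.$$

## Appendix A. Comparison with earlier bounds

In this appendix, $\varepsilon=\|E\|/2\in(0,1)$.

The constant in Corollary 3.1 of [11] is written there as $\hat n+C\rho^{\hat n}/(1-\rho)$, with $\hat n=\lceil\log_\rho C^{-1}\rceil$, and it equals $\kappa$. Comparing the series term by term shows that (3.1) is never larger than the bound in Theorem 3.1 of [11]. Likewise $\Delta\le\kappa\|E\|$, and the inequality is strict whenever $C\rho>r$.

Inequality (3.3) of [11] is our (3.7) with $a_k$ replaced by $\tau(P^k)$. For $t_k=\tau(P^k)$ we have $a_k\le\tau(P^k)$, so Theorem 3.2 improves that inequality. If only $\tau(P^l)\le t<1$ is known, Corollary 3.2 of [11] leads to the bound $l\|E\|/(1-t)$ for invariant distributions. Theorems 3.2 and 4.2 with $t_k=t^{\lfloor k/l\rfloor}$ show that the exact worst case is

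$$2\min\Big\{1,\frac{1-r^l}{1-t}\Big\}.$$

The bounds of [2] and [11] that involve $\|\tilde P^l-P^l\|$ use more information about the perturbation, and they can be smaller than ours.

Mao and Song [10, Theorem 2.1] obtained $\|\tilde\pi-\pi\|\le\|E\|\sum_k\gamma_k$ under the assumption $\sup_x\|e_xP^k-\pi\|\le\gamma_k$. Since $\tau(P^k)\le\gamma_k$, this follows from (3.10). The Wasserstein bound of Rudolf and Schweizer [12], specialized to the discrete metric and a constant Lyapunov function, gives the constant $C/(1-\rho)$, which is at least $\kappa$.

The estimate $D_j\le2(1-r^j)$ is known. Abate, Redig and Tkachev [1, Theorem 2] proved it for path laws on Borel spaces, and Lobel and Parr [9] used the same overlap principle to obtain a tight simulation lemma for Markov decision processes. The upper bounds of Theorem 3.1 can be viewed as joining this estimate to the linear one of [11].

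The recursion (3.4) is modelled on the two-state agreement chain of Johndrow and Mattingly [5]. Their sharp bound assumes a one-step overlap between the rows of $P$ and those of $\tilde P$, which (2.2) does not provide. We have not found the exact worst-case values of Theorems 4.1 and 4.2 in the literature.
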